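# Exponential Stabilization under Unknown Constant Delays with Time-Reversal Feedback Controllers: A Heat and Piezoelectric Beam Interaction and Two Classes of Well-Posed Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Arbitrarily small delays are known to destroy the feedback stabilization of undamped waves. We show that linear time-periodic feedback removes this obstruction, provided that the plant is known exactly and the unknown actuator delays are constant and have a known bound. For a heat rod coupled to a magnetizable piezoelectric beam, no finite-dimensional or time-invariant linear controller is uniformly exponentially stabilizing on an interval of delays. An explicit controller that records signals and replays them backwards achieves any prescribed decay rate, uniformly over any prescribed bounded range of delays. We then prove two general theorems. A real well-posed linear system with a bounded semigroup is exponentially stabilizable by linear output feedback under such unknown delays if and only if it is so without delay. A real well-posed system with finitely many inputs that is null controllable and final-state observable can be stabilized at any rate under such delays, however unstable it is.

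## I. Introduction

A piezoelectric beam converts voltage into strain and strain into charge, so it can serve as both actuator and sensor. When magnetic effects are retained, its stretching motion consists of two coupled waves. For almost all material constants, voltage alone cannot stabilize them exponentially [2].

Joining the beam to a heat-conducting rod gives a two-speed version of the fluid–structure model of Zhang and Zuazua [3]. Özer, Khalilullah and Rasaq [1] stabilize this system exponentially with two boundary controllers, either both static or one static and one dynamic. Both designs assume that the actuators respond instantly.

This assumption is delicate. Datko, Lagnese and Polis [4] and Datko [5] showed that arbitrarily small delays can destabilize boundary-damped elastic systems. Logemann, Rebarber and Weiss [6] showed that the phenomenon extends to broad classes of time-invariant controllers and plants with infinitely many undamped or unstable modes. The positive results that we know require one of the following:

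- damping already present at high frequencies [7], [9], [10];
- a dominant undelayed feedback term [8];
- exact knowledge of the delay [11].

See [12, §3.2.2] for a recent account.

For finite-dimensional plants, linear periodic controllers can tolerate arbitrarily large uncertain delays [13], [14]. There the delay acts on the modes through a matrix that depends smoothly on it. Waves allow no such approximation, since any two distinct shifts of $L^2(\mathbb R)$ are at distance $2$ in operator norm. This paper asks whether any linear controller can nevertheless stabilize them under an unknown delay.

### A. System of PDEs under Consideration

For positive constants $\rho,\mu,\alpha_1,\beta,\gamma,\kappa$, let
$$
M=\begin{bmatrix}\rho&0\\0&\mu\end{bmatrix},\qquad 
A=\begin{bmatrix}\alpha_1+\gamma^2\beta&-\gamma\beta\\-\gamma\beta&\beta\end{bmatrix}.
$$
Write $z$ for the temperature and $\phi=(v,p)^{\rm T}$ for the displacement and charge. The model of [1], with input $g$ and output $y$, is
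$$
\begin{cases}
z_t=\kappa z_{xx}\ \text{ on }(-l_1,0),\qquad M\phi_{tt}=A\phi_{xx}\ \text{ on }(0,l_2),\\
z(-l_1,t)=p(0,t)=0,\qquad z(0,t)=v_t(0,t),\\
\kappa z_x(0,t)=(A\phi_x)_1(0,t),\\
A\phi_x(l_2,t)=g(t),\qquad y(t)=\phi_t(l_2,t).
\end{cases}\tag{1}
$$
Its energy is
$$
E(t)=\frac12\int_{-l_1}^0z^2\,dx+\frac12\int_0^{l_2}\big(M\phi_t\cdot\phi_t+A\phi_x\cdot\phi_x\big)\,dx .
$$

### B. First-order Formulation

Since $M$ and $A$ are positive definite, there are speeds $c_1,c_2>0$ and a real invertible matrix $B$ with $B^{\rm T}MB=\operatorname{diag}(c_j^{-1})$ and $B^{\rm T}AB=\operatorname{diag}(c_j)$. Define $a,b,h$ by
$$
\phi_t=B(a+b),\qquad B^{\rm T}A\phi_x=a-b,\qquad h=B^{-1}(1,0)^{\rm T}.
$$
Then (1) becomes
$$
\begin{cases}
z_t=\kappa z_{xx},\qquad \partial_ta_j=c_j\partial_xa_j,\qquad \partial_tb_j=-c_j\partial_xb_j,\\
z(-l_1,t)=0,\qquad \kappa z_x(0,t)+|h|^2z(0,t)=2h\cdot a(0,t),\\
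b(0,t)=-a(0,t)+hz(0,t),\qquad a(l_2,t)=b(l_2,t)+B^{\rm T}g(t),\\
y(t)=2Bb(l_2,t)+BB^{\rm T}g(t).
\end{cases}\tag{2}
$$
The state $X=(z,a,b)$ lies in $\mathrm H=L^2(-l_1,0)\times L^2(0,l_2)^4$, with
$$
\|X\|^2=E=\tfrac12\|z\|^2+\sum_jc_j^{-1}\big(\|a_j\|^2+\|b_j\|^2\big).
$$
Put $\theta_j=l_2/c_j$ and $\theta=\max_j\theta_j$.

More generally, consider a *well-posed linear system* [18] with real separable Hilbert state, input and output spaces $\mathrm H,U,Y$. It assigns to $X^0\in\mathrm H$ and $g\in L^2_{\rm loc}$ a continuous state and an $L^2_{\rm loc}$ output, causally and time-invariantly, by
$$
X(t)=\mathbb T_tX^0+\Phi_tg,\qquad y|_{[0,t]}=\Psi_tX^0+\mathbb F_tg. \tag{3}
$$
Here $\mathbb T$ is a $C_0$-semigroup, and $\Phi_t,\Psi_t,\mathbb F_t$ are bounded operators, with signals measured in $L^2(0,t)$. Signals are extended by zero or restricted when necessary.

The system is *null controllable and final-state observable in time $T$* if there are bounded linear operators $\mathcal K:\mathrm H\to L^2(0,T;U)$ and $\mathcal L:L^2(0,T;Y)\to\mathrm H$ with
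$$
\mathbb T_T+\Phi_T\mathcal K=0,\qquad \mathbb T_T=\mathcal L\Psi_T. \tag{4}
$$

**Theorem 1.** *System (2) is well posed, and $\mathbb T$ is a contraction semigroup. Every $\mathbb F_t$ is invertible, and (4) holds with $T=3\theta$.*

*Proof.* Consider the heat equation in (2) with Robin datum $f\in L^2$ in place of $2h\cdot a(0,\cdot)$. The variational theory gives a unique solution in $C_tL^2_x\cap L^2_tH^1_x$, depending boundedly on the data. In particular, $z(0,\cdot)\in L^2$.

On a time interval of length $\min_j\theta_j$, the traces $a(0,\cdot)$ and $b(l_2,\cdot)$ are read off from the state at its beginning. Together with $g$, they determine everything else on that interval. This proves well-posedness. Contractivity follows from $E'=g\cdot y-\kappa\|z_x\|^2$. The operator $\mathbb F_t-BB^{\rm T}$ is causal with a positive lag, so a finite Neumann series inverts $\mathbb F_t$.

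By Fattorini and Russell [17], this heat equation can be steered from any $L^2$ state to zero in any positive time, by a datum $f\in L^2$ that depends linearly and boundedly on the state. By duality, when $f=0$, its final state is bounded by the $L^2$ norm of $z(0,\cdot)$.

For controllability, prescribe
$$
a_j(l_2,t)=\frac{h_j}{2|h|^2}\,f(t+\theta_j),
$$
with $f$ supported in $[\theta,2\theta]$. Then $z(\cdot,\theta)$ depends only on $X^0$, and the Robin datum equals $f$ for $t>\theta$. Choose $f$ so that $z(\cdot,2\theta)=0$. Both $z$ and $a$ vanish after time $2\theta$, and $b$ vanishes at time $3\theta$. The required input is $g=B^{-\rm T}(a-b)(l_2,\cdot)$.

For observability, let $g=0$. Then $y|_{[0,3\theta]}$ gives $a(l_2,\cdot)=b(l_2,\cdot)$ on that interval. Hence it gives $a(0,\cdot)$ on $[\theta,3\theta]$ and $b(0,\cdot)$ on $[\theta,2\theta]$. The Robin datum and $z(0,\cdot)$ are thus known on $[\theta,2\theta]$, and they bound $z(\cdot,2\theta)$. Solving forward gives $\|X(3\theta)\|\le C\|y\|_{L^2(0,3\theta)}$, which yields $\mathcal L$. ∎

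### C. Feedback Control Design under Delays

Split the input into channels, $U=U_1\oplus\dots\oplus U_m$. For (1), these are the two scalar actuators. For $\tau=(\tau_1,\dots,\tau_m)$, put $(D_\tau u)_j(t)=u_j(t-\tau_j)$.

A *linear controller* is a causal linear operator $\mathcal C$ from outputs to commands that is bounded in $L^2$ on every finite interval. With an input disturbance $d$ and measurement noise $n$, the loop is
$$
u=\mathcal C(y+n),\qquad g=D_\tau u+d. \tag{5}
$$
Any initial content of the delay lines is included in $d$.

We say that $\mathcal C$ *stabilizes at rate $\sigma>0$ on a set $\mathcal D$ of delays* if, for each $\tau\in\mathcal D$, the loop is uniquely solvable on every interval $[0,t]$ and
$$
\sup_{t\ge0}e^{\sigma t}\|X(t)\|+\|e^{\sigma t}(g,y)\|_{L^2}\le C\big(\|X^0\|+\|e^{\sigma t}(d,n)\|_{L^2}\big). \tag{6}
$$
Neither $\mathcal C$ nor $C$ may depend on $\tau$. Three classes of controllers will appear.

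**Finite-dimensional controllers.** These have the form
$$
\dot q=\mathbf A(t)q+\mathbf B(t)y,\qquad u=\mathbf C(t)q+\mathbf D(t)y,\qquad q(0)=0, \tag{7}
$$
with locally bounded measurable matrices. They include the static and hybrid designs of [1].

**Time-invariant controllers.** These are given by a transfer function that is analytic and bounded in some right half-plane. They may be infinite-dimensional.

**Cyclic controllers.** Given a delay bound $\bar\tau$, these apply the same bounded linear rule on each cycle $[kP,(k+1)P]$, using only measurements from that cycle. A cycle has finitely many phases, and the command in a phase depends only on earlier phases. The command vanishes during the last $\bar\tau$ time units of the cycle.

### D. Our Contribution

Theorem 3 shows that the first two classes cannot stabilize (1) on an interval of delays. Cyclic controllers, in contrast, stabilize on $[0,\bar\tau]^m$ for any prescribed $\bar\tau$ in the following cases:

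- system (1), at any rate and by an explicit rule (Theorem 5);
- every well-posed system with a bounded semigroup that some linear controller stabilizes without delay (Theorem 10);
- every well-posed system with finitely many inputs that satisfies (4), at any rate (Theorem 12).

To our knowledge, these are the first linear controllers that exponentially stabilize plants with infinitely many undamped or unstable modes under an unknown delay of the whole input.

The controllers never estimate the delay. They use the identity $RD_\tau R=D_{-\tau}$, where $R$ reverses time, so that the plant itself supplies the compensating advance. Cancelling phases by reversal is the principle of time-reversal acoustics [15] and of reversed-time runs in iterative learning control [16]. Alternating probing and control within a linear periodic law is an idea of the finite-dimensional theory [13], [14].

The main difficulty in the general theorems is that the delayed probe need not be recoverable from the output. We show that the part which cannot be recovered has an arbitrarily small effect on the state.

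## II. Lack of Robustness with Finite-Dimensional or Time-Invariant Controllers

In this section the plant is (1), and both actuators have the same delay $\tau$.

**Lemma 2.** *The transfer function $G$ of (2) is analytic in $\operatorname{Re}s>0$, and $\|G(s_k)\|\to\infty$ for $s_k=\frac1k+\frac{(2k+1)\pi i}{2\theta_1}$.*

*Proof.* Let $\Upsilon(s)=\sqrt{\kappa s}\coth(l_1\sqrt{s/\kappa})$ and $\Theta=\operatorname{diag}(e^{-s\theta_j})$. In the right half-plane, $\operatorname{Re}\Upsilon\ge0$ and $|\Upsilon|\to\infty$ as $|s|\to\infty$. The Laplace transform of (2) gives
$$
G=B\big(2(I-\Xi)^{-1}-I\big)B^{\rm T},\qquad \Xi=\Theta\Big(-I+\frac{2hh^{\rm T}}{|h|^2+\Upsilon}\Big)\Theta,
$$
with $\|\Xi\|<1$. Since $e^{-2s_k\theta_1}\to-1$, we have $(I-\Xi(s_k))(1,0)^{\rm T}\to0$. ∎

**Theorem 3.**

*(a) Let $\tau>0$ lie outside the countable set $\mathbb Q\theta_1+\mathbb Q\theta_2$. For every controller (7) and every $t>0$, the undisturbed loop satisfies $\sup\{E(t):E(0)=1\}\ge1$.*

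*(b) No time-invariant controller stabilizes (1) on a nondegenerate interval of delays.*

*Proof.* (a) The loop is solvable by steps, with bounded dependence on the data. Take initial states of unit energy whose only nonzero component is $b_1$, supported in an interval of length $\delta$ about a fixed interior point. As $\delta\to0$, they tend weakly to zero, and so do all signals on $[0,t]$.

The map $y\mapsto q$ is compact in $L^2(0,t)$. So is $a(0,\cdot)\mapsto z(0,\cdot)$, by the Aubin–Lions lemma. Hence $q$ and $z(0,\cdot)$ tend strongly to zero. Up to $o(1)$ in norm, $(a,b)$ therefore equals the solution of the reduced problem with
$$
b(0,\cdot)=-a(0,\cdot),\qquad g=D_\tau(\mathbf Dy).
$$

That solution is a finite sum of pulses of width $O(\delta)$. The pulse that never passes through the controller keeps unit energy. It reaches $x=l_2$ at times $t_0+2k_1\theta_1$. Every other pulse leaves that end at a time
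$$
t_0+2k_1\theta_1+2k_2\theta_2+k\tau,\qquad k\ge1.
$$
By the assumption on $\tau$, none of these pulses overlaps the first in the same component when $\delta$ is small. Thus $E(t)\ge1-o(1)$.

(b) The argument is in the spirit of [6]. Suppose that a controller with transfer function $K$ stabilizes on $[\tau_0,\tau_0']$, where $0<\tau_0<\tau_0'$. By (6), the functions $\Sigma_\tau=(I-e^{-s\tau}KG)^{-1}$ and $G\Sigma_\tau$ extend analytically to $\operatorname{Re}s>0$, with a bound $C$ independent of $\tau$. Put
$$
Q(s,\zeta)=\zeta I+(1-\zeta)\Sigma_{\tau_0}(s).
$$
For $\zeta=e^{-s(\tau-\tau_0)}$, the identity
$$
Q(s,\zeta)\big(I-(1-\zeta)\Sigma_\tau(s)\big)=\zeta I
$$
holds for large $\operatorname{Re}s$, and hence for $\operatorname{Re}s>0$. At these points, $\|Q^{-1}\|\le(1+2C)/|\zeta|$.

Fix $r$ so large that $\|\Sigma_{\tau_0}-I\|\le1/4$ on $\operatorname{Re}s=r$. On that line, $Q$ is invertible for all $|\zeta|\le1$.

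Now let $0<\operatorname{Re}s\le r$, with $\operatorname{Im}s$ large. Each point of the unit circle lies within $2\pi r/\operatorname{Im}s$ of some $e^{-s(\tau-\tau_0)}$. Hence $Q^{-1}$ exists and is uniformly bounded for $|\zeta|=1$. By the argument principle, $\det Q(s,\cdot)$ acquires no zero in the disc as $\operatorname{Re}s$ decreases from $r$. The maximum principle then bounds $Q(s,0)^{-1}=\Sigma_{\tau_0}(s)^{-1}$. So $G=(G\Sigma_{\tau_0})\Sigma_{\tau_0}^{-1}$ is bounded in this region, contrary to Lemma 2. ∎

## III. Exponential Stability with Time-Reversal Feedback Controllers

The next lemma holds for every well-posed system.

**Lemma 4.** *Suppose that a cyclic controller of period $P$ gives $\|X(P)\|\le\varrho\|X^0\|$ whenever $d=n=0$ and $\tau\in[0,\bar\tau]^m$. If $\varrho<e^{-\sigma P}$, it stabilizes at rate $\sigma$ on $[0,\bar\tau]^m$.*

*Proof.* The loop is solved uniquely, phase by phase. The bounds are independent of $\tau$ because $\|D_\tau\|\le1$. No command issued in one cycle acts in the next.

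Let $\delta_k$ be the $L^2$ norm of $(d,n)$ on the $k$th cycle. Linearity gives
$$
\|X((k+1)P)\|\le\varrho\|X(kP)\|+C\delta_k. \tag{8}
$$
On that cycle, $\sup\|X\|$ and $\|(g,y)\|_{L^2}$ are at most $C(\|X(kP)\|+\delta_k)$. Multiply by $e^{\sigma kP}$ and apply Young's inequality for sequences. ∎

Return to (1). Let $T=3\theta$, $S=T+\bar\tau$ and $(R_Sw)(t)=w(S-t)$, and take $\mathcal K,\mathcal L$ from (4). For $\varepsilon>0$, define a cycle of four phases. Time is measured from the start of each phase, and $y$ denotes the measured signal.

1. **Listen** for time $T$, with $u=0$. Set $\xi=\mathcal Ly$. Define $u^*\in L^2(0,S;U)$ by $u^*=0$ on $[0,\bar\tau]$ and $u^*(\bar\tau+\cdot)=\mathcal K\mathbb T_{S+\bar\tau}\xi$.
2. **Probe** for time $S$, with $u=\varepsilon R_Su^*$. Set $w=\varepsilon^{-1}\mathbb F_S^{-1}(y-\Psi_S\xi)$.
3. **Replay** for time $S$, with $u=R_Sw$.
4. **Rest** for time $\bar\tau$, with $u=0$.

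**Theorem 5.** *Let $\bar\tau,\sigma>0$. For all sufficiently small $\varepsilon$, this controller stabilizes (1) at rate $\sigma$ on $[0,\bar\tau]^2$. Its period is $9\theta+3\bar\tau$. In particular, without disturbances,*
$$
E(t)\le Ce^{-2\sigma t}E(0)\qquad\text{for all }t\ge0\text{ and }\tau_1,\tau_2\in[0,\bar\tau].
$$

*Proof.* Let $d=n=0$. By (4), $\xi=X(T)$. The probe is supported in $[0,T]$, so its delayed version is supported in $[0,S]$. By (3), $w=D_\tau R_Su^*$, that is, $w_j(t)=u_j^*(S-t+\tau_j)$. Therefore
$$
(R_Sw)_j(t)=u_j^*(t+\tau_j),\qquad D_\tau R_Sw=u^*.
$$
Nothing is lost at the left endpoint, because $u^*$ vanishes on $[0,\bar\tau]$. Thus the plant receives exactly $u^*$ during the replay, whatever the delays are.

By (4), $\Phi_Su^*=-\mathbb T_{2S}\xi$. Consequently,
$$
X(T+2S)=\mathbb T_{2S}\xi+\varepsilon\mathbb T_S\Phi_SD_\tau R_Su^*+\Phi_Su^*=\varepsilon\mathbb T_S\Phi_SD_\tau R_Su^*.
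$$
Since $\mathbb T$ is contractive, $\|X(P)\|\le\varepsilon\|\Phi_S\|\|\mathcal K\|\|X^0\|$. Lemma 4 applies once $\varepsilon\|\Phi_S\|\|\mathcal K\|<e^{-\sigma P}$. ∎

*Remark 1.* By (8), disturbances with bounded $L^2$ norm per cycle produce a bounded state, although the noise gain grows as $\varepsilon$ decreases. An unknown delay $\tau_0\le\bar\tau$ common to all sensors is also covered. Indeed, $X(t-\tau_0)$ then obeys (5) with actuator delays $\tau_j+\tau_0$, so the design for $2\bar\tau$ applies from the second cycle onward. Both comments also apply to the controllers below.

## IV. Exponential Stability for Well-Posed Systems with Bounded Semigroups

The preceding design used (4) and the inverse of $\mathbb F_S$. We now consider any well-posed system for which some $T>0$ and bounded linear $\mathcal K,\mathcal L$ satisfy
$$
\|\mathbb T_T+\Phi_T\mathcal K\|<1,\qquad \|\mathcal E\|<1,\quad\text{where }\mathcal E=\mathbb T_T-\mathcal L\Psi_T. \tag{9}
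$$
These are finite-time forms of stabilizability and detectability; compare [19]. The channels $U_j$ may be infinite-dimensional. Boundedness of $\mathbb T$ is not used until Lemma 9.

Write $f^{[t]}=f(t-T+\cdot)|_{[0,T]}$ and $\mathcal J=\Phi_T-\mathcal L\mathbb F_T$. By (3), every trajectory satisfies
$$
X(t)=\mathcal EX(t-T)+\mathcal Ly^{[t]}+\mathcal Jg^{[t]}. \tag{10}
$$
In particular, suppose that the input vanishes on $[t-\ell T,t]$. Then $\sum_{i<\ell}\mathcal E^i\mathcal Ly^{[t-iT]}$ estimates $X(t)$ with error $\mathcal E^\ell X(t-\ell T)$.

For compactly supported $g\in L^2(\mathbb R;U)$, let $X_g$ be the state generated from rest. An *experiment sum* is a family of operators
$$
\mathcal O_\tau=\sum_{i=1}^k\mathcal B_i\,\mathbb F_SD_\tau\,\mathcal A_i,\qquad\tau\in[0,\bar\tau]^m, \tag{11}
$$
where $S>0$ and the bounded operators $\mathcal A_i,\mathcal B_i$ do not depend on $\tau$. The next lemma turns such a sum into a controller.

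**Lemma 6.** *Let $\mathcal O_\tau:\mathrm H\to L^2(-\Lambda,\Lambda;U)$ be an experiment sum, and let $\Lambda'\ge\Lambda+\bar\tau$. Suppose that*
$$
\|\mathbb T_{\Lambda'}\xi+X_{D_\tau\mathcal O_\tau\xi}(\Lambda')\|\le\eta\|\xi\|\qquad\text{for all }\xi,\tau. \tag{12}
$$
*Let $0<\varepsilon\le1$, choose $\ell\ge1$ with $\|\mathcal E^\ell\|\le\varepsilon^2$, and set $t_*=k(\ell T+S+\bar\tau)+\Lambda$. Then a cyclic controller of period $P=t_*+\Lambda'$ gives, for $d=n=0$,*
$$
\|X(P)\|\le\big(\eta\|\mathbb T_{t_*}\|+C\varepsilon\big)\|X^0\|.
$$
*The constant $C$ is independent of $\tau$, and depends on $\varepsilon,\ell$ only through an upper bound for $\sup_{t\le P}\|\mathbb T_t\|$.*

*Proof.* Perform $k$ experiments. Each consists of listening for time $\ell T$, probing for time $S$ and resting for time $\bar\tau$. Let $\xi_i$ be the state estimate after the $i$th listening phase, and put $\xi=\mathbb T_{t_*-\ell T}\xi_1$.

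In the $i$th probing phase, issue $\varepsilon\mathcal A_i\xi$ and record $w_i=\varepsilon^{-1}(y-\Psi_S\xi_i)$. Then issue $\sum_i\mathcal B_iw_i$ on $[t_*-\Lambda,t_*+\Lambda]$, and rest until time $P$.

Let $\|X^0\|=1$. We have $\xi=\mathbb T_{t_*}X^0+O(\varepsilon^2)$. The probes contribute $O(\varepsilon)$ to the state throughout the cycle. The state is therefore $O(1)$ during the experiments, and each $\xi_i$ has error $O(\varepsilon^2)$. Hence
$$
w_i=\mathbb F_SD_\tau\mathcal A_i\xi+O(\varepsilon),
$$
and the last command equals $\mathcal O_\tau\mathbb T_{t_*}X^0+O(\varepsilon)$. Apply (12) to $\mathbb T_{t_*}X^0$. ∎

Next we extract from the output a stable filter of the input that accounts for its lasting effect on the state.

**Lemma 7.** *There are causal time-invariant operators $J,N$, from $U$-valued to $\mathrm H$-valued signals, with the following properties for compactly supported $g$.*

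*(a) $X_g(t)=(Jg)(t)+\sum_{i\ge0}\mathbb T_{iT}(Ng)(t-iT)$.*

*(b) If $g$ vanishes before time $-r$, then $Ng|_{[-r,r']}$ is the image of the output $y|_{[-r,r']}$ under a bounded operator independent of $g$.*

*(c) For some $\varrho<1$,*
$$
\|(Jg)(t)\|+\|(Ng)(t)\|\le C\sum_{i\ge0}\varrho^i\|g^{[t-iT]}\|.
$$
*If $\mathcal E=0$, then $J$ and $N$ have memories at most $T$ and $2T$, respectively.*

*Proof.* Iterating (10) gives $X_g=\widetilde X+Jg$, where
$$
\widetilde X(t)=\sum_{i\ge0}\mathcal E^i\mathcal Ly^{[t-iT]},\qquad (Jg)(t)=\sum_{i\ge0}\mathcal E^i\mathcal Jg^{[t-iT]}.
$$
Define $(Ng)(t)=\widetilde X(t)-\mathbb T_T\widetilde X(t-T)$. This gives (b), and (a) follows by telescoping. By (3),
$$
(Ng)(t)=\Phi_Tg^{[t]}-(Jg)(t)+\mathbb T_T(Jg)(t-T),
$$
which gives (c). ∎

Complexify the spaces. Call a Fourier multiplier on $L^2(\mathbb R)$ a *smooth filter* if its operator-valued symbol is $C^1$ and is bounded together with its derivative. Such a filter is bounded on
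$$
L^2_1=\{g:(1+|t|)g\in L^2(\mathbb R)\}.
$$

By Lemma 7(c), $N$ is bounded on $e^{-\epsilon_0t}L^2$ for some $\epsilon_0>0$. Its transfer function is therefore analytic and bounded in $\operatorname{Re}s>-\epsilon_0$, so $N$ is a smooth filter. Since the plant is real, its symbol satisfies $N(-\omega)=\overline{N(\omega)}$.

Let $N_j$ be the restriction of $N$ to channel $j$. For $0<\lambda\le1$, define the real smooth filters
$$
Z_j=(N_j^*N_j+\lambda)^{-1}N_j^*N_j,\qquad Z=Z_1\oplus\dots\oplus Z_m. \tag{13}
$$
Call a family of operators *accessible* if it is a limit of experiment sums in operator norm, uniformly in $\tau$.

**Lemma 8.** *For every bounded interval $I$, the family $D_{-\tau}Z:L^2(I;U)\to L^2(\mathbb R;U)$ is accessible.*

*Proof.* By causality, $S$ in (11) can always be increased. Accessible families are thus closed under sums, uniform limits and composition with bounded operators independent of $\tau$. We may use complex $\mathcal A_i,\mathcal B_i$ to approximate a real family, since the real part of (11) is a real experiment sum with $2k$ terms.

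By Lemma 7(b) and time invariance, $\mathbf 1_{(-\infty,r']}ND_\tau\mathbf 1_I$ is an experiment sum. The omitted tail has norm $O(1/r')$, uniformly in $\tau$, because $N$ is bounded on $L^2_1$. So $ND_\tau\mathbf 1_I$ is accessible for every $I$.

For a smooth filter $W$, likewise $\|\mathbf 1_{\{|t|>r\}}W\mathbf 1_I\|=O(1/r)$. By (13), the family $VZ_jD_{\tau_j}W\mathbf 1_I$ is therefore accessible for all smooth filters $V,W$ on $U_j$.

Now conjugate by $(Ru)(t)=u(-t)$. This reflects the symbols and replaces $D_{\tau_j}$ by $D_{-\tau_j}$. Since shifts commute with filters, the family
$$
V\check Z_jW\,D_{-\tau_j}\mathbf 1_I,\qquad \check Z_j(\omega):=Z_j(-\omega)=\overline{Z_j(\omega)}, \tag{14}
$$
is accessible for all $V,W,I$. If $U_j$ is one-dimensional, then $\check Z_j=Z_j$, which settles that channel.

In general, a self-adjoint operator is unitarily equivalent to its complex conjugate. Indeed, by the spectral theorem it commutes with some antiunitary involution, and composing that involution with complex conjugation gives the required unitary. For $\delta>0$ and $k\in\mathbb Z$, choose unitaries $\mathcal V_k$ with
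$$
\mathcal V_k\check Z_j(k\delta)\mathcal V_k^*=Z_j(k\delta).
$$
Take a real $\varphi\in C_c^\infty(-1,1)$ with $\sum_k\varphi(\omega-k)^2=1$, and define smooth filters by
$$
V_\iota(\omega)=\sum_{k\equiv\iota\ ({\rm mod}\ 2)}\varphi(\omega/\delta-k)\,\mathcal V_k,\qquad\iota=0,1.
$$
The terms of each sum have disjoint supports. Hence
$$
\sup_\omega\big\|V_0\check Z_jV_0^*+V_1\check Z_jV_1^*-Z_j\big\|\le2\delta\sup_\omega\|Z_j'\|.
$$
Letting $\delta\to0$ and using (14) shows that $Z_jD_{-\tau_j}\mathbf 1_I$ is accessible. Sum over the channels. ∎

The filter $Z$ need not be close to the identity. The next lemma shows that it can nevertheless replace the identity in a control.

**Lemma 9.** *Assume $M_0:=\sup_t\|\mathbb T_t\|<\infty$, and let $T',\eta'>0$. There are $\lambda>0$ and $\Lambda\ge T'$ such that, for all $u\in L^2(0,T';U)$ and $\tau\in[0,\bar\tau]^m$, the input $g_\tau=D_\tau\mathbf 1_{[-\Lambda,\Lambda]}D_{-\tau}Zu$ satisfies*
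$$
\|X_{g_\tau}(\Lambda+\bar\tau)-X_u(\Lambda+\bar\tau)\|\le\eta'\|u\|.
$$

*Proof.* Boundedness of the semigroup gives
$$
\sup_t\|X_g(t)\|\le C\sum_{k\in\mathbb Z}\|g\|_{L^2(k,k+1)}\le C\|g\|_{L^2_1}. \tag{15}
$$
Thus $X_g$ is defined by continuity for $g\in L^2_1$. We claim that
$$
\|X_g(t)\|\le C\|Ng\|_{L^1}+Ct^{-1}\|g\|_{L^2_1},\qquad t\ge2T. \tag{16}
$$
By density, it suffices to take $g$ compactly supported. For $t'\in[t-T,t]$,
$$
\|X_g(t)\|\le M_0\|X_g(t')\|+C\|g^{[t]}\|.
$$
Insert Lemma 7(a) and average over $t'$. The sum contributes at most $C\|Ng\|_{L^1}$. The remaining terms are bounded using Lemma 7(c) and $\|g^{[s]}\|\le C(1+|s|)^{-1}\|g\|_{L^2_1}$. This proves (16).

Put $\mathcal R=(N_j^*N_j+\lambda)^{-1}$ and $F=N_j(I-Z_j)=\lambda N_j\mathcal R$. The spectral theorem gives, at each frequency,
$$
\|\lambda\mathcal R\|\le1,\qquad\|N_j\mathcal R\|\le\frac1{2\sqrt\lambda},\qquad\|N_j\mathcal RN_j^*\|\le1.
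$$
Moreover,
$$
F'=\lambda N_j'\mathcal R-\lambda N_j\mathcal R\big((N_j')^*N_j+N_j^*N_j'\big)\mathcal R .
$$
Hence $\|F\|\le\sqrt\lambda/2$ and $\|F'\|\le3\|N_j'\|$. By Plancherel's theorem,
$$
\|Fu_j\|_{L^2}\le\sqrt\lambda\,\|u\|,\qquad\|t\,Fu_j\|_{L^2}\le C\|u\|,
$$
with $C$ independent of $\lambda$. Splitting the time axis at $|t|=\lambda^{-1/2}$ and applying the Cauchy–Schwarz inequality gives
$$
\|N(I-Z)u\|_{L^1}\le C\lambda^{1/4}\|u\|. \tag{17}
$$

Finally, $\|Zu\|_{L^2_1}\le C_\lambda\|u\|$. In each channel, $Zu-g_\tau$ is a restriction of $Zu$ to a subset of $\{|t|\ge\Lambda-\bar\tau\}$. Apply the first inequality of (15) to this difference, and (16)–(17) to $(I-Z)u$. For large $\Lambda$, the total error is at most
$$
\big(C\lambda^{1/4}+C_\lambda\Lambda^{-1/2}\big)\|u\|.
$$
Choose first $\lambda$ and then $\Lambda$. ∎

**Theorem 10.** *For a real well-posed linear system with a bounded semigroup, the following are equivalent.*

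1. *Some linear controller stabilizes it at a positive rate when $\tau=0$.*
2. *Condition (9) holds for some $T,\mathcal K,\mathcal L$.*
3. *For every $\bar\tau>0$, some cyclic controller stabilizes it at a positive rate on $[0,\bar\tau]^m$.*

*Proof.* Statement 3 contains statement 1.

Assume statement 1. For zero initial state and $d=0$, let $\mathcal Q$ be the closed-loop map $n|_{[0,T]}\mapsto g|_{[0,T]}$. It is bounded by (6). An initial state enters the loop equation exactly as the noise $n=\Psi_TX^0$ does. The undisturbed loop therefore satisfies
$$
X(T)=(\mathbb T_T+\Phi_T\mathcal Q\Psi_T)X^0.
$$
For large $T$, this operator has norm less than one. So (9) holds with $\mathcal K=\mathcal Q\Psi_T$ and $\mathcal L=-\Phi_T\mathcal Q$.

Assume statement 2. Repeated use of $\mathcal K$ gives $T'$ and a bounded $\mathcal K'$ with
$$
\|\mathbb T_{T'}+\Phi_{T'}\mathcal K'\|\le\frac1{8M_0^2}.
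$$
Choose $\eta'>0$ with $\eta'\|\mathcal K'\|\le1/(8M_0)$. Take $\lambda,\Lambda$ from Lemma 9, and put $\Lambda'=\Lambda+\bar\tau$. Then the family
$$
\mathbf 1_{[-\Lambda,\Lambda]}D_{-\tau}Z\mathcal K'
$$
satisfies inequality (12) with constant $1/(4M_0)$.

By Lemma 8, this family is a uniform limit of experiment sums. Since $\Lambda$ is now fixed, one of these sums satisfies (12) with $\eta=3/(8M_0)$. Lemma 6 gives
$$
\|X(P)\|\le\big(\tfrac38+C\varepsilon\big)\|X^0\|.
$$
Here $C$ is independent of $\varepsilon$, because the semigroup is bounded. Take $C\varepsilon\le1/8$ and apply Lemma 4 with any $0<\sigma<(\log2)/P$. ∎

*Remark 2.* Theorem 10 applies to every well-posed conservative or dissipative plant that an admissible static feedback stabilizes exponentially. Examples are the boundary-damped string and the Dirichlet wave equation on a smooth bounded domain with interior damping under the geometric control condition [20]. Complex plants are covered by regarding their spaces as real, and the controller is then real-linear.

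## V. Arbitrary Decay Rates for Possibly Unstable Well-Posed Systems

The period in Theorem 10 grows with the required accuracy, which an unstable plant does not permit. For scalar channels, analyticity allows the period to stay fixed.

In this section $U_j=\mathbb R$. Thus $Z_j=\nu_j/(\nu_j+\lambda)$, where $\nu_j(\omega)=\|N_j(\omega)\|^2$. The function $\nu_j$ is even and extends to a bounded analytic function in a strip about the real axis.

**Lemma 11.** *Let $\chi\in C_c^\infty(\mathbb R)$. As $\lambda\to0$,*
$$
\sup_{s\in\mathbb R}\big\|N_j\,\chi(\cdot-s)\,(I-Z_j)\,\mathbf 1_{[0,T]}\big\|_{L^2\to L^2}\longrightarrow0 .
$$

*Proof.* Fix $\eta,r>0$. Let $\Omega=\{\nu_j\ge\eta^2\}\subset\mathbb R$, and let $\Omega_r$ be its closed $r$-neighbourhood. For $u\in L^2(0,T)$ of unit norm, write $(I-Z_j)u=e'+e''$, where $\widehat{e'}$ vanishes outside $\Omega_r$ and $\widehat{e''}$ vanishes on $\Omega_r$. Both parts have norm at most one.

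Outside $\Omega$ we have $\|N_j\|\le\eta$. Only frequencies of $\chi$ larger than $r$ can move the spectrum of $e''$ into $\Omega$. Therefore
$$
\|N_j\chi(\cdot-s)e''\|\le\eta\|\chi\|_\infty+C\|\hat\chi\|_{L^1(|\omega|>r)}. \tag{18}
$$

Since $\sum_k\sup_{[k,k+1]}|\hat u|^2\le C\|\hat u\|_{H^1}^2\le C$, we also have
$$
\|e'\|^2\le C\sup_{k:\,[k,k+1]\cap\Omega_r\ne\emptyset}\ \int_k^{k+1}\Big(\frac\lambda{\nu_j+\lambda}\Big)^2d\omega .
$$
This supremum tends to zero with $\lambda$. To see this, take any $\lambda_i\to0$ and any admissible integers $k_i$. By Montel's theorem, a subsequence of $\nu_j(k_i+\cdot)$ converges locally uniformly in the strip. Its limit is at least $\eta^2$ at some point of $[-r,r+1]$, so it is nonzero almost everywhere on $\mathbb R$. The integrals along this subsequence tend to zero by dominated convergence.

Now let $\lambda\to0$, and then let $r\to\infty$ and $\eta\to0$ in (18). ∎

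**Theorem 12.** *Let a real well-posed linear system with $U=\mathbb R^m$ be null controllable and final-state observable in some time $T$. For all $\bar\tau,\sigma>0$, a cyclic controller stabilizes it at rate $\sigma$ on $[0,\bar\tau]^m$. The period can be chosen independently of $\sigma$.*

*Proof.* By (4), we may take $\mathcal E=0$. Fix $\Lambda>T+\bar\tau$ and a real $\chi\in C_c^\infty(-\Lambda,\Lambda)$ equal to one on $[-\bar\tau,T]$. For $\xi\in\mathrm H$, put
$$
u=\mathcal K\xi,\qquad\mathcal O_\tau\xi=\chi D_{-\tau}Zu.
$$

Since $Z_j$ is even,
$$
D_{-\tau_j}Z_ju_j=R\,(\nu_j+\lambda)^{-1}N_j^*\,\big[N_jD_{\tau_j}Ru_j\big].
$$
By Lemma 7(c), the bracket is supported in $[-T,2T+\bar\tau]$. By Lemma 7(b), it is obtained from a single experiment. Thus $\mathcal O_\tau$ is an experiment sum with $k=m$ and $S=3T+\bar\tau$, for every $\lambda$.

The input received by the plant is $D_\tau\mathcal O_\tau\xi=u-e$, where
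$$
e_j=\chi(\cdot-\tau_j)(I-Z_j)u_j .
$$
Set $\Lambda'=\Lambda+\bar\tau+2T$. By (4), $\mathbb T_{\Lambda'}\xi+X_u(\Lambda')=0$. Both $e$ and $Je$ vanish on $[\Lambda'-T,\Lambda']$. On this interval, the sum in Lemma 7(a) has a bounded number of nonzero terms. Averaging over the interval gives
$$
\|X_e(\Lambda')\|\le C\|Ne\|_{L^2},
$$
with $C$ independent of $\lambda$ and $\tau$. By Lemma 11, (12) holds with a constant $\eta(\lambda)$ that tends to zero as $\lambda\to0$.

Apply Lemma 6 with $\ell=1$. The times $t_*$ and $P$ depend on neither $\lambda$ nor $\varepsilon$. Choose first $\lambda$ and then $\varepsilon$ so that
$$
\eta(\lambda)\|\mathbb T_{t_*}\|+C\varepsilon<e^{-\sigma P}.
$$
Lemma 4 completes the proof. ∎

## VI. Conclusion & Future Work

For the heat and piezoelectric beam interaction, uniform exponential stabilization under unknown constant delays is impossible with finite-dimensional or time-invariant linear controllers. Periodic time reversal achieves it at every rate. For well-posed plants with bounded semigroups, unknown constant actuator delays in a bounded range impose no condition beyond stabilizability by linear output feedback without delay.

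The controllers store whole signals and use the exact model. We do not claim robustness to errors in the wave speeds, to delays that vary within a cycle, or to different unknown delays in different sensors. Plants that are not well posed in open loop are also outside these results. Two questions remain open here: whether one linear controller can tolerate uncertain delays and uncertain wave speeds together, and whether Theorem 10 holds without boundedness of the semigroup.
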